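# Overlapping Coverage in Hybrid Edge Networks: Near-Tight Round Bounds for Span Methods on Ill-Conditioned Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid edge analytics, IoT nodes answer gradient queries and edge nodes exchange vectors with their neighbors. We ask how many edge-to-edge rounds are saved when an IoT node may serve several edge nodes. We study smooth strongly convex problems of arbitrary dimension with a sufficiently large condition number κ, solved by span methods with free local computation. For every connected network of q edge nodes and every coverage pattern, the number of rounds per digit of accuracy is Q√κ up to a factor O(√log q). Here Q measures how far apart an embedding of the network can hold the convex hulls of the coverage sets. Given at least 2q ln(2q) IoT nodes and 2 ≤ k ≤ q/2, every network has a coverage of load at most 12k for which the spectral gap in the classical round bound is replaced by k times the k-th Laplacian eigenvalue. On vertex-transitive networks this is optimal up to a constant factor in the load and O(√log q) in the rounds. On a grid of fixed dimension d, the best coverage of load r ≤ q/2^d saves a factor Θ(r^{1/2+1/d}), whereas coverage within an eighth of the side length saves only a constant factor.**

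***Index Terms*—Edge computing, Decentralized optimization, Data overlap, Communication complexity.**

## I. Introduction

Edge computing gives an IoT network two tiers. IoT nodes keep the raw data, and edge nodes cooperate to fit a common model. Zhao, Li and Valero [1] designed a protocol for this architecture, building on the broadcast method of Nedić [2]. Each IoT node reports gradients to one nearby edge node, and the edge nodes gossip.

To reduce the number of exchanges, an edge node in [1] also uses the last gradients heard from its neighbors. The intention is that it should behave as if it held their data. The authors motivate this by the computation–communication tradeoff of coded MapReduce [3]. Their analysis treats the extra term as a vanishing error, so it does not measure the gain.

This suggests a question. *If edge nodes could really work on one another's data, how many rounds would be saved, and whose data should each one be given?*

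A cached gradient is only a message. We grant more: an IoT node answers fresh queries from every edge node that covers it. The saving then depends on how the coverage sits in the network. Sharing with neighbors is optimal, for its load, on good expanders. On grids it gives almost nothing, although a well-placed coverage saves a factor larger than its load.

Section II reviews earlier work and Section III fixes the model. Section IV gives an algorithm and a lower bound for an arbitrary coverage. Section V treats the protocol and the choice of coverage. Section VI evaluates specific networks, and Section VII concludes. The main proofs are in the appendices.

## II. Related Work

Without overlap, round complexity is well studied. Arjevani and Shamir [4] proved lower bounds for all-to-all communication. For a gossip matrix of eigengap γ, Scaman et al. [5] obtained the rate $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$ and showed it optimal on a worst-case graph. Kovalev et al. [6] attained it with primal gradients. Recent work treats global condition numbers [7] and bandwidth limits [8].

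The closest result with overlap is by Lee et al. [9]. They obtain $\tilde O(1+\sqrt{\kappa/s})$ rounds per digit, and a matching lower bound, with $s$ functions per machine. Their method uses a center, allocates data at random independently of the functions, and consumes fresh samples. Here the network is arbitrary and the functions may depend on the coverage, as data tied to geography do. Server-based methods such as [10] save rounds under a similarity assumption, which we do not make. Gradient coding [11] uses replication to tolerate stragglers.

Several of our tools are borrowed.

- The algorithm combines the gradient correction of SVRG and DANE [12], [13] with FISTA [14] on a consensus penalty, as in [15].
- The duality between edge weights and embeddings follows [16], and reweighted eigenvalues are studied in [17].
- The lower bound uses a chain in the manner of Nesterov [18], whose cells we analyze by a van Trees argument [19].
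- The coverage design uses the rounding ideas of [20], [21] to obtain a fractional relative of Tverberg's theorem [22]. Its converse uses the squared-kernel positivity device familiar from [23].
- The resulting rates parallel those of randomized quadrature [24], [25].

This paper contributes three results: 1) upper and lower round bounds for every network and every overlapping coverage; 2) a coverage for every network in which $k\Lambda_k$ takes the place of the spectral gap, with a converse for vertex-transitive networks; and 3) tradeoffs that are tight up to constants on grids, complete graphs and good expanders. The lower bounds concern span methods and large κ.

## III. Problem Statement

The edge nodes form a connected undirected graph $(V,E)$ with $q\ge2$ nodes and diameter $D$. There are $m$ IoT nodes, and node $j$ holds a function $F_j$. We write $\mathbb E_j$ for the average over $j$. The problem is

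$$\min_x F(x):=\mathbb E_jF_j(x).\tag{1}$$

Its solution is $x^*$, and $\Delta(x)=F(x)-F(x^*)$.

A *coverage* assigns to each $j$ a nonempty set $S_j\subseteq V$ of edge nodes that may query $\nabla F_j$. In [1], every $S_j$ is a singleton. The *load* is

$$r=\frac qm\max_{v}\,|\{j:v\in S_j\}|.$$

Thus an even split without overlap has load 1.

**Assumption 1.** Each $F_j$ is defined on $\mathbb R^n$ or $\ell^2$, is μ-strongly convex, and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$. The network, the coverage, $L$ and μ are known, and the functions are chosen afterwards.

**Assumption 2 (span methods).** Let $\mathrm{cl}_v(X)$ be the smallest closed subspace that contains $X$ and is mapped into itself by every $\nabla F_j$ with $v\in S_j$. After $T$ synchronous rounds, the vectors held by $v$ lie in $M_v(T)$, where

$$M_v(0)=\mathrm{cl}_v(\{0\}),\qquad M_v(T+1)=\mathrm{cl}_v\Big(M_v(T)+\sum_{u:\,uv\in E}M_u(T)\Big).$$

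This is the usual span model [5], with no limit on local computation or on the number of vectors sent per round. It allows exact local minimization. It contains the unconstrained protocol of [1] started at zero, with each broadcast counted as a round.

Let $N(\varepsilon)$ be the least number of rounds in which some span method gives every edge node a point with $\Delta(x)\le\varepsilon\Delta(0)$ on every instance.

For a map φ from $V$ to a Euclidean space, define

$$\delta(\phi)^2=\min_z\ \mathbb E_j\,\mathrm{dist}^2\big(z,\mathrm{conv}\,\phi(S_j)\big).$$

The *coverage spread* is

$$Q=\max\{\delta(\phi):\ \|\phi(u)-\phi(v)\|_2\le1\text{ for all }uv\in E\}.\tag{2}$$

Clearly $Q\le D$. For singletons, (2) is the maximum-variance embedding problem of [16]. If $Q=0$, the choice $\phi(v)=e_v/2$ shows that one edge node covers every IoT node, and then $N(\varepsilon)\le D$.

## IV. Algorithm

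### A. Decentralized algorithm design

Suppose $Q>0$. Lemma A.3 provides probability vectors $w_j$ supported on $S_j$ and edge weights $c_{uv}>0$ of total $2Q^2$ with the following property. For all vectors $(x^v)_{v\in V}$,

$$\mathbb E_j\Big\|\sum_v(w_{jv}-\omega_v)x^v\Big\|^2\le\sum_{uv\in E}c_{uv}\|x^u-x^v\|^2,\qquad \omega:=\mathbb E_jw_j.\tag{3}$$

Put $c_v=\sum_uc_{uv}$ and $K=\lceil46Q\sqrt\kappa\rceil$. Let $t_0=0$ and $t_{i+1}=\big(1+\sqrt{1+4t_i^2}\big)/2$.

**Algorithm 1** One stage, from a common point $\tilde x$.

1. Compute $\nabla F(\tilde x)=\sum_v\mathbb E_j[w_{jv}\nabla F_j(\tilde x)]$ and distribute it. Define
$$\tilde F_j(x)=F_j(x)+\langle\nabla F(\tilde x)-\nabla F_j(\tilde x),x\rangle,\qquad R_v=\mathbb E_j[w_{jv}\tilde F_j].$$
2. Set $x^v_{-1}=x^v_0=\tilde x$. For $i=0,\dots,K-1$, each edge node $v$ computes
$$\begin{aligned}y_i^v&=x_i^v+\frac{t_i-1}{t_{i+1}}(x_i^v-x_{i-1}^v),\\ \hat y_i^v&=\frac12y_i^v+\frac12\sum_u\frac{c_{uv}}{c_v}y_i^u,\\ x_{i+1}^v&=\arg\min_x\big\{R_v(x)+16Lc_v\|x-\hat y_i^v\|^2\big\}.\end{aligned}$$
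3. Compute and distribute $x^+=\sum_v\omega_vx_K^v$, which starts the next stage.

**Remark 1.** Step 2 uses the same ingredients as [1]: momentum, mixing, and local work on shared data. The edge nodes need not agree with one another. The analysis only needs the *averages* $\sum_vw_{jv}x^v$ to agree across $j$, and this is where overlap helps.

### B. Convergence results

Assumptions 1 and 2 are in force from now on, and $0<\varepsilon<1$.

**Theorem IV.1.** *A stage of Algorithm 1 gives $\Delta(x^+)\le\frac37\Delta(\tilde x)$. Consequently, for every network and coverage,*

$$N(\varepsilon)\le(46Q\sqrt\kappa+5D)\,\lceil\log_2(1/\varepsilon)\rceil.$$

*Proof.* See Appendix B. □

**Theorem IV.2.** *For any network and coverage, let τ be either*

*(a) $\tau=\frac1{14}Q\sqrt{\kappa/\ln q}$, or*

*(b) $\tau=\frac1\pi\delta(\phi)\sqrt\kappa$, where φ satisfies $\|\phi(u)-\phi(v)\|_1\le1$ on every edge.*

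*If $\tau\ge88D$, there is an instance on $\ell^2$ for which*

$$\Delta(x)\ge\tfrac1{320}e^{-176T/\tau}\Delta(0)\qquad\text{for all }T,\ v\text{ and }x\in M_v(T).$$

*Hence $N(\varepsilon)\ge\frac\tau{176}\ln\frac1{320\varepsilon}$.*

*Proof.* See Appendix C. □

**Remark 2.** Suppose $\varepsilon\le10^{-3}$ and κ exceeds a sufficiently large constant times $D^2\ln q/Q^2$. Then the two theorems determine $N(\varepsilon)$ as $Q\sqrt\kappa\log(1/\varepsilon)$ within a factor $O(\sqrt{\log q})$. Part (b) removes that factor in every example of Section VI.

## V. Implementation: Hybrid Protocol and Coverage

The IoT procedure is the one in [1]: receive a point and return the gradient there. The only change is that node $j$ does this for every edge node in $S_j$. Raw data stay on the IoT nodes.

An edge node broadcasts one vector per iteration of Step 2. Steps 1 and 3 each take at most $2D$ rounds on a shortest-path tree, whose root is arbitrary. The weights in (3) depend only on the network and the coverage, so they are computed once.

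It remains to choose the coverage. A weighted Laplacian is a matrix $\mathcal L=\sum_{uv\in E}a_{uv}b_{uv}b_{uv}^{\top}$, where $a_{uv}\ge0$ and $b_{uv}=e_u-e_v$. Let $\Lambda_k$ be the largest possible $k$-th smallest eigenvalue of a weighted Laplacian of trace $q$. Thus $\Lambda_2$ is the best spectral gap. An even split without overlap has $Q^2=1/(2\Lambda_2)$ by the duality of [16].

**Theorem V.1.** *Let $2\le k\le q/2$ be an integer.*

*(a) On every network, if $m\ge2q\ln(2q)$, there is a coverage of load at most $12k$ with*

$$Q^2\le\frac4{k\Lambda_k},\qquad\text{and hence}\qquad N(\varepsilon)=O\Big(\Big(\sqrt{\frac\kappa{k\Lambda_k}}+D\Big)\Big\lceil\log_2\frac1\varepsilon\Big\rceil\Big).$$

*(b) On a vertex-transitive network, for any $m$, every coverage of load at most $k/2$ has*

$$Q^2\ge\frac1{4k\Lambda_k}.$$

*Proof.* See Appendix D. □

**Remark 3.** The coverage helps in two ways. It cancels the slowest modes of the network exactly, which turns $\Lambda_2$ into $\Lambda_k$. It also averages the remaining modes, which gives the further factor $k$.

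## VI. Evaluation on Specific Networks

The evaluation is analytical. We say that the *rate* is Θ(ρ) if $N(\varepsilon)=\Theta(\rho\log(1/\varepsilon))$ whenever $\varepsilon\le10^{-3}$ and $\rho\ge CD$. The constant $C$ and the implied constants are absolute, except that for grids they depend on the dimension $d$.

The lower bounds use one observation. Let ψ map $V$ into a probability simplex, with coordinate $i$ nonzero at $n_i\ge1$ nodes. Suppose the load is at most $r$ and $p_i:=n_ir/q<1$ for all $i$. Then

$$\delta(\psi)^2\ge\Big(\sum_i\frac{p_i}{1-p_i}\Big)^{-1}.\tag{4}$$

To see this, take points $u_j\in\mathrm{conv}\,\psi(S_j)$ with mean $\bar u$. Coordinate $i$ of $u_j$ is nonzero for at most a fraction $p_i$ of the indices $j$. Its variance is therefore at least $\bar u_i^2(1/p_i-1)$. Sum over $i$, and apply Cauchy–Schwarz with $\sum_i\bar u_i=1$.

In particular, on any network the map $\phi(v)=e_v/2$ is allowed in Theorem IV.2(b), and

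$$\delta(\phi)^2\ge\frac14\Big(\frac1r-\frac1q\Big).\tag{5}$$

### A. Grids

**Corollary VI.1.** *Consider the grid $\{0,\dots,n-1\}^d$, with $n\ge2$ and $q=n^d$.*

*(a) Suppose each edge node is the home of $m/q$ IoT nodes, and each $S_j$ lies within distance $n/8$ of the home of $j$. Then the rate is $\Theta(n\sqrt\kappa)$, as it is without overlap.*

*(b) If $24\le r\le q/2^d$ and $m\ge2q\ln(2q)$, the best rate among coverages of load at most $r$ is*

$$\Theta\big(n\sqrt\kappa\;r^{-1/2-1/d}\big).$$

*The lower bound in (b) also holds for $1\le r<24$, provided $r\le q/2^d$.*

*Proof.* (a) The upper bound follows from $Q\le D\le dn$. For the lower bound, let φ be the first coordinate. Its standard deviation is $\sqrt{(n^2-1)/12}\ge n/4$. Minkowski's inequality gives $\delta(\phi)\ge n/4-n/8$.

(b) The unweighted Laplacian has trace at most $2dq$. Its eigenvalues are $\sum_l4\sin^2(\pi a_l/2n)\ge4\max_la_l^2/n^2$, for $a\in\{0,\dots,n-1\}^d$. Among any $k\ge2$ such indices, one has an entry at least $k^{1/d}/2$. Hence $\Lambda_k\ge k^{2/d}/(2dn^2)$. Theorem V.1(a) with $k=\lfloor r/12\rfloor$ gives the upper bound.

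For the lower bound, put $s=(q/r)^{1/d}\ge2$ and $\ell=\lfloor s/4+1/2\rfloor\ge s/6$. Define

$$\psi_i(v)=\prod_{l=1}^d\big(1-|v_l/\ell-i_l|\big)_+,\qquad i\in\mathbb Z^d,$$

and discard the functions that vanish on $V$. The remaining functions sum to one, and ψ changes by $2/\ell$ in $\ell_1$ norm along an edge. Each support has at most $(2\ell-1)^d\le(s/2)^d$ nodes, so $p_i\le1/2$. Each node lies in at most $2^d$ supports, so $\sum_ip_i\le2^dr$. By (4), the map $\phi=\ell\psi/2$ has

$$\delta(\phi)\ge\frac s{12\sqrt{2^{d+1}r}}.$$

Since $s=nr^{-1/d}$, Theorem IV.2(b) completes the proof. □

On a path, therefore, load $r$ saves a factor of order $r^{3/2}$. In (a), by contrast, the load can be proportional to $q$ while the saving remains bounded.

### B. Sharing with neighbors on expanders

**Corollary VI.2.** *Let the network be $g$-regular with $16\le g\le q/2-1$. Suppose all adjacency eigenvalues other than the largest have modulus at most $2\sqrt g$. Give each edge node one IoT node. Without overlap the rate is $\Theta(\sqrt\kappa)$. If each $S_j$ is the closed neighborhood of the home of $j$, the rate is $\Theta(\sqrt{\kappa/g})$, which is optimal for load $g+1$.*

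*Proof.* A map allowed in (2) has variance at most $g/(2g-4\sqrt g)\le1$ over $V$. Averaging over closed neighborhoods multiplies the norm of its centered part by at most $(2\sqrt g+1)/(g+1)\le3/\sqrt g$. So $Q\le1$ without overlap and $Q\le3/\sqrt g$ with it. The lower bounds follow from (5). □

### C. Fully connected edge networks

**Corollary VI.3.** *On the complete graph, let $1\le r<q$ be an integer and let $\binom qr$ divide $m$. The best rate among coverages of load at most $r$ is $\Theta\big(\sqrt{\kappa(1/r-1/q)}\big)$.*

*Proof.* Use every $r$-subset equally often, with uniform weights. A map allowed in (2) has variance at most $(q-1)/(2q)$. Averaging a sample of size $r$ drawn without replacement multiplies the variance by $(q-r)/(r(q-1))$. Thus $Q^2\le\frac12(1/r-1/q)$. The lower bound follows from (5). □

The factor $\frac1r(1-\frac rq)$ multiplying κ is the same function as the optimal communication load in [3].

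## VII. Conclusion

For span methods on ill-conditioned smooth strongly convex problems, the coverage spread determines the round complexity up to $O(\sqrt{\log q})$. A well-chosen coverage of load $O(k)$ turns the spectral gap into $k\Lambda_k$. Sharing with neighbors achieves the optimal gain on good expanders and only a constant gain on grids.

We do not know whether the factor $\sqrt{\log q}$ can be removed in general. The coverage in Theorem V.1(a) comes from a fixed-point argument, and we give no efficient construction. It may also pair IoT nodes with distant edge nodes, a cost that the round count does not include.

## Appendix A: Lemmas Needed for the Proofs

**Lemma A.1.** *(a) ([12]) $\mathbb E_j\|\nabla F_j(x)-\nabla F_j(x^*)\|^2\le2L\Delta(x)$ for all $x$.*

*(b) ([14, Lemma 2.3]) On a Hilbert space, let $P$ be convex with 1-Lipschitz gradient, let $R$ be convex and continuous, and put $\Psi=P+R$. If $x'$ minimizes $R(x)+\frac12\|x-y+\nabla P(y)\|^2$, then for all $z$,*

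$$\Psi(x')\le\Psi(z)+\tfrac12\|z-y\|^2-\tfrac12\|z-x'\|^2.$$

**Lemma A.2** (matrix Chernoff bound [26]). *Let $X_j$ be independent symmetric $n\times n$ matrices with $0\preceq X_j\preceq BI$ and $\sum_j\mathbb EX_j\preceq MI$. Then*

$$\Pr\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge2M\Big\}\le n(e/4)^{M/B}.$$

**Lemma A.3.** *If $Q>0$, there are probability vectors $w_j$ on $S_j$ and weights $c_{uv}>0$ of total $2Q^2$ satisfying (3).*

*Proof.* The Gram matrices of the centered maps allowed in (2) form the set

$$\mathcal X=\{X\succeq0:\ X\mathbf 1=0,\ b_{uv}^\top Xb_{uv}\le1\text{ for }uv\in E\}.$$

It is convex, and it is compact because the network is connected. Put $C(w)=\mathbb E_j(w_j-\omega)(w_j-\omega)^\top$. Then $Q^2=\max_{X\in\mathcal X}\min_w\langle C(w),X\rangle$.

The objective is convex in $w$ and linear in $X$. By the minimax theorem, some $w$ has $\max_{X\in\mathcal X}\langle C(w),X\rangle=Q^2$. This semidefinite program is strictly feasible on $\mathbf 1^\perp$. Duality therefore gives $c_{uv}\ge0$ of total $Q^2$ with $C(w)\preceq\sum c_{uv}b_{uv}b_{uv}^\top$ on $\mathbf 1^\perp$. Both sides annihilate $\mathbf 1$, so the inequality holds everywhere. Add $Q^2/|E|$ to each weight and apply the inequality coordinatewise. □

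**Lemma A.4.** *Let $\phi:V\to\mathbb R^n$. In each case below there is a compactly supported Lipschitz probability density $p$ such that*

$$|\langle\xi,\phi(u)-\phi(v)\rangle|\le1\quad(uv\in E,\ \xi\in\mathrm{supp}\,p),\qquad\int_{p>0}\frac{(\partial_ap)^2}p\le J\|a\|^2\quad(a\in\mathbb R^n).\tag{6}$$

*(a) The edge vectors $\phi(u)-\phi(v)$ span $\mathbb R^n$ and have Euclidean norm at most 1, and $J=196\ln q$.*

*(b) The edge vectors have $\ell_1$ norm at most 1, and $J=\pi^2$.*

*Proof.* (b) Take $p(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^n$. Each factor has Fisher information $\pi^2$, and the cross terms vanish.

(a) Let $\|\xi\|_*=\max_{uv\in E}|\langle\xi,\phi(u)-\phi(v)\rangle|$. The cutoff $\chi=\min\{1,2(1-\|\xi\|_*)_+\}$ is 2-Lipschitz and has compact support. Let γ be the $N(0,s^2I)$ density with $s^{-2}=8\ln(4|E|)$, and put $p=\chi^2\gamma/Z$.

A union bound shows that $\|\xi\|_*\le1/2$ with γ-probability at least $1/2$. Thus $Z\ge1/2$, and

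$$\int_{p>0}\frac{(\partial_ap)^2}p\le2\int\Big(2\partial_a\chi-\chi\frac{\langle a,\xi\rangle}{s^2}\Big)^2\gamma\le(64+4s^{-2})\|a\|^2.$$

Since $4|E|\le q^3$ and $q\ge2$, the constant is at most $196\ln q$. □

**Lemma A.5.** *Let $k\le q/2$, and let Φ be a $k\times q$ matrix whose row space contains $\mathbf 1$. There is a random probability vector $w\in[0,1/k]^V$ such that $\Phi w$ is constant and*

$$\mathrm{Cov}(w)\preceq\frac4{kq}I,\qquad\Pr\{w_v>0\}\le\frac{6k}q\quad\text{for all }v.$$

*Proof.* Let Ω be the set of probability vectors with entries at most $2/q$. For $\omega\in\Omega$, define the compact set

$$\mathcal W(\omega)=\{w\in[0,1/k]^V:\ \Phi w=\Phi\omega,\ |\mathrm{supp}\,w|\le3k\}.$$

Call a law on $\mathcal W(\omega)$ *admissible* for ω if it has mean ω and covariance at most $\frac4{kq}I$.

*Admissible laws exist.* Fix $Y\succ0$, with diagonal part $Y_0$. Start at $w=\omega$, and let $A=\{v:0<w_v<1/k\}$.

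Suppose $|A|\ge2k$. The principal submatrix of $Y_0^{-1/2}YY_0^{-1/2}$ on $A$ has trace $|A|$, so fewer than $|A|/2$ of its eigenvalues exceed 2. Hence the form $Y-2Y_0$ is nonpositive on a subspace of $\mathbb R^A$ of dimension greater than $k$. Choose a nonzero $u\in\ker\Phi$ in this subspace. Replace $w$ by one of the two endpoints of $(w+\mathbb Ru)\cap[0,1/k]^V$, with probabilities that preserve the mean.

This step shrinks $A$ and does not increase the expectation of $w^\top(Y-2Y_0)w$. Repeat it until $|A|<2k$. At most $k$ entries equal $1/k$, so the final vector lies in $\mathcal W(\omega)$. It has mean ω, and

$$\langle Y,\mathrm{Cov}(w)\rangle\le2\sum_vY_{vv}\mathrm{Var}(w_v)\le2\sum_vY_{vv}\frac{\omega_v}k\le\frac4{kq}\mathrm{tr}\,Y.$$

The covariances of laws on $\mathcal W(\omega)$ with mean ω form a compact convex set. Continuity and the minimax theorem over $\{Y\succeq0:\mathrm{tr}\,Y=1\}$ now give an admissible law.

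*Balancing the load.* Let $\mathcal B=\{a\in[0,1]^V:\sum_va_v\le3k\}$. Let $\mathcal A(\omega)$ consist of those $a\in\mathcal B$ for which some law admissible for ω has $\Pr\{w_v>0\}\le a_v$ for all $v$. This set is nonempty and convex.

The map $\mathcal A$ has a closed graph. Indeed, laws on the cube have weakly convergent subsequences, and admissibility passes to the limit. The limiting probability of the open set $\{w_v>0\}$ is at most the lower limit of its probabilities.

By Kakutani's theorem, the correspondence

$$(\omega,a)\mapsto\Big(\arg\min_{\omega'\in\Omega}\langle a,\omega'\rangle\Big)\times\mathcal A(\omega)$$

has a fixed point $(\omega,a)$ in $\Omega\times\mathcal B$. Take an admissible law witnessing $a\in\mathcal A(\omega)$.

If $\omega_v=0$, then $w_v=0$ almost surely. If $\omega_v>0$, optimality of ω forces $\omega_u=2/q$ whenever $a_u<a_v$. There are fewer than $q/2$ such nodes $u$. More than $q/2$ nodes therefore have $a_u\ge a_v$, which gives $a_v\le6k/q$. □

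## Appendix B: Proof of Theorem IV.1

For $\mathbf x=(x^v)_{v\in V}$, put

$$R(\mathbf x)=\sum_vR_v(x^v),\qquad P(\mathbf x)=8L\sum_{uv\in E}c_{uv}\|x^u-x^v\|^2,\qquad\Psi=P+R.$$

Use the norm $\|\mathbf x\|_c^2=32L\sum_vc_v\|x^v\|^2$. The quadratic form $P$ satisfies $0\le P\le\frac12\|\cdot\|_c^2$, so its gradient is 1-Lipschitz in this norm. The passage from $\mathbf y_i$ to $\mathbf x_{i+1}$ is the step of Lemma A.1(b).

Let $\mathbf x^*$ have every component equal to $x^*$. Then $\Psi(\mathbf x^*)=F(x^*)$. Put

$$e_i=\Psi(\mathbf x_i)-F(x^*),\qquad\mathbf p_i=t_i\mathbf x_i-(t_i-1)\mathbf x_{i-1}.$$

Apply Lemma A.1(b) with $z=(1-1/t_{i+1})\mathbf x_i+\mathbf x^*/t_{i+1}$. Convexity of Ψ and the identity $t_{i+1}^2-t_{i+1}=t_i^2$ give

$$t_{i+1}^2e_{i+1}+\tfrac12\|\mathbf p_{i+1}-\mathbf x^*\|_c^2\le t_i^2e_i+\tfrac12\|\mathbf p_i-\mathbf x^*\|_c^2.$$

No sign condition on $e_i$ is needed. Since $\sum_vc_v=4Q^2$ and $t_K\ge K/2$,

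$$e_K\le\frac{256LQ^2\|\tilde x-x^*\|^2}{K^2}\le\frac{512\kappa Q^2}{K^2}\Delta(\tilde x)\le\frac14\Delta(\tilde x).\tag{7}$$

Now put $u_j=\sum_vw_{jv}x_K^v$, so that $\mathbb E_ju_j=x^+$. Also put $g_j=\nabla F_j(x^+)-\nabla F_j(\tilde x)$. Using convexity twice and $\mathbb E_j(u_j-x^+)=0$, we get

$$\begin{aligned}R(\mathbf x_K)&\ge\mathbb E_j\tilde F_j(u_j)\ge F(x^+)+\mathbb E_j\langle g_j,u_j-x^+\rangle\\&\ge F(x^+)-\frac1{32L}\mathbb E_j\|g_j\|^2-8L\,\mathbb E_j\|u_j-x^+\|^2.\end{aligned}$$

By (3), $8L\,\mathbb E_j\|u_j-x^+\|^2\le P(\mathbf x_K)$. By Lemma A.1(a), $\mathbb E_j\|g_j\|^2\le4L(\Delta(x^+)+\Delta(\tilde x))$. Hence

$$\Delta(x^+)\le e_K+\tfrac18\big(\Delta(x^+)+\Delta(\tilde x)\big).$$

With (7), this gives $\Delta(x^+)\le\frac37\Delta(\tilde x)$. A stage takes at most $K+4D\le46Q\sqrt\kappa+5D$ rounds. Each local minimizer is a limit of gradient steps, so the algorithm started at zero obeys Assumption 2. □

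## Appendix C: Proof of Theorem IV.2

The coordinates of the hard instance are indexed by *arrival profiles*. A profile specifies the earliest round at which each edge node can use that coordinate.

In case (a), take a maximizer φ of (2) and restrict it to the affine span of its image. In both cases, Lemma A.4 gives $p$ and $J$ satisfying (6), with $\tau=\delta\sqrt{\kappa/J}$ and $\delta=\delta(\phi)>0$.

**Step 1: Profiles.** Translate φ so that $z=0$ is optimal in the definition of δ. Let $a_j$ be the point of $\mathrm{conv}\,\phi(S_j)$ nearest to 0. The optimality conditions are

$$\mathbb E_ja_j=0,\qquad\mathbb E_j\|a_j\|^2=\delta^2,\qquad\langle a_j,\phi(v)\rangle\ge\|a_j\|^2\quad(v\in S_j).\tag{8}$$

In particular $0\in\mathrm{conv}\,\phi(V)$, so (6) gives $|\langle\xi,\phi(v)\rangle|\le D$ on the support of $p$. Integration by parts yields

$$\|a_j\|^2=-\int\langle\xi,a_j\rangle\,\partial_{a_j}p\le D\sqrt J\|a_j\|,\qquad\text{so}\qquad\|a_j\|^2\le JD^2.\tag{9}$$

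For $(t,\xi)\in\mathbb R^{1+n}$, let $h_{t,\xi}(v)$ be $\lfloor t+\langle\xi,\phi(v)\rangle\rfloor$ clipped to $[0,D]$. Draw $t$ uniformly from $[-2D,3D]$ and ξ independently from $p$. Let ν be the law of $h_{t,\xi}$, and let $\mathcal P\subseteq\{0,\dots,D\}^V$ be its support.

Every $h\in\mathcal P$ satisfies $|h(u)-h(v)|\le1$ on edges. The profile is the constant $\mathbf 0$ when $t\le-D$ and the constant $\mathbf D$ when $t\ge2D$. Each of these two profiles thus has mass at least $1/5$.

In the finite-dimensional space $L^2(\nu)$, let $\mathcal C_j$ consist of the functions $h\mapsto g(h|_{S_j})$, where $g\ge0$ is coordinatewise nonincreasing on $\{0,\dots,D\}^{S_j}$. This is a polyhedral cone.

**Step 2: An energy inequality.** We claim that every $f\in L^2(\nu)$ satisfies

$$\mathbb E_j\,\mathrm{dist}^2(f,\mathcal C_j)\ge\eta\,\big(f(\mathbf 0)-f(\mathbf D)\big)_+^2,\qquad\eta:=\frac{\delta^2}{30JD^2}\le\frac1{30}.\tag{10}$$

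Let $\zeta(t)$ be the trapezoid that equals 1 on $[-D,2D]$ and falls linearly to 0 at $-2D$ and $3D$. The derivative of $\zeta(t)p(\xi)$ in the direction $d_j=(\|a_j\|^2,-a_j)$ is

$$G_j=\|a_j\|^2\zeta'p-\zeta\,\partial_{a_j}p.$$

Take any $f_j\in\mathcal C_j$, and view $f$ and $f_j$ as functions of $(t,\xi)$. By (8), moving along $d_j$ does not increase $h_{t,\xi}(v)$ for $v\in S_j$. So $f_j$, which is defined on all of $\mathbb R^{1+n}$ through its function $g$, is nondecreasing along $d_j$. Taking difference quotients against the nonnegative Lipschitz function $\zeta p$ gives $\int f_jG_j\le0$.

Also $\mathbb E_jG_j=\delta^2\zeta'p$ by (8). Therefore

$$\delta^2\big(f(\mathbf 0)-f(\mathbf D)\big)=\mathbb E_j\int fG_j\le\mathbb E_j\int(f-f_j)G_j.$$

The function $G_j$ vanishes almost everywhere on $\{p=0\}$. We have $\int\zeta\zeta'=0$, $\int\zeta'^2=2/D$ and $\int\zeta^2\le4D$. By (6) and (9),

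$$\int_{p>0}\frac{G_j^2}p\le\frac{2\|a_j\|^4}D+4DJ\|a_j\|^2\le6DJ\|a_j\|^2.$$

Cauchy–Schwarz now gives

$$\delta^4\big(f(\mathbf 0)-f(\mathbf D)\big)_+^2\le5D\,\mathbb E_j\|f-f_j\|_{L^2(\nu)}^2\cdot6DJ\delta^2.$$

Choosing $f_j$ to be the projection of $f$ onto $\mathcal C_j$ proves (10).

**Step 3: The instance.** The variable is a square-summable sequence $x=(x_0,x_1,\dots)$ of blocks $x_l\in L^2(\nu)$. This space is isometric to $\ell^2$. With $A=(L-\mu)/2$, define

$$F_j(x)=\frac A2\sum_{l\ge0}\Big[\mathrm{dist}^2(x_l,\mathcal C_j)+\frac1{10}\big(x_l(\mathbf D)-x_{l+1}(\mathbf 0)\big)^2\Big]+\frac\mu2\|x\|^2-x_0(\mathbf 0).$$

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. The linking terms, including their factor $1/10$, sum to at most $\|x\|^2$, because $\nu(\mathbf 0),\nu(\mathbf D)\ge1/5$. So $F_j$ is μ-strongly convex, and its gradient has Lipschitz constant at most $2A+\mu=L$.

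Let $Z_v(T)$ be the closed subspace on which $x_l(h)=0$ whenever $lD+h(v)>T$. For $v\in S_j$, the map $\nabla F_j$ preserves $Z_v(T)$, as we check term by term.

- The linear term involves only a coordinate with $lD+h(v)=0$.
- Each linking term joins two coordinates with the same value of $lD+h(v)$.
- Multiplication by $\mathbf 1\{h(v)\le T-lD\}$ preserves $\mathcal C_j$. If $x_l$ is supported on this set, the multiplication does not increase the distance to $x_l$. By uniqueness, the projection of $x_l$ onto $\mathcal C_j$ is supported there too.

Moreover, $Z_u(T)\subseteq Z_v(T+1)$ for adjacent $u,v$. Induction gives $M_v(T)\subseteq Z_v(T)$. After $T$ rounds, all blocks with $l>T/D$ are therefore zero at every edge node.

**Step 4: The solution decays slowly.** Put

$$W(f,y)=A\Big[\mathbb E_j\,\mathrm{dist}^2(f,\mathcal C_j)+\tfrac1{10}\big(f(\mathbf D)-y\big)^2\Big],\qquad H(x)=\sum_lW\big(x_l,x_{l+1}(\mathbf 0)\big)+\mu\|x\|^2.$$

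Then $F(x)=\frac12H(x)-x_0(\mathbf 0)$. Both $W$ and $H$ are positively homogeneous of degree two.

If $\chi:\mathbb R\to[0,\infty)$ is nondecreasing and 1-Lipschitz, composition with χ preserves each $\mathcal C_j$. Hence

$$W(\chi\circ f,\chi(y))\le W(f,y).\tag{11}$$

Let $\sigma=\min\{W(f,0):f(\mathbf 0)=1\}$. By clipping in (11) and compactness, the minimum is attained at some $f_0$ with values in $[0,1]$.

The hypothesis $\tau\ge88D$ and (9) imply $\kappa\ge3$, so $A\ge L/3$. By (10),

$$\sigma\ge\frac A{\eta^{-1}+10}\ge\frac{L\eta}4,\qquad\text{so}\qquad\beta:=\sqrt{\frac\mu\sigma}\le\frac{11D}\tau\le\frac18.$$

Let $\hat x$ be the unique minimizer of $H$ subject to $x_0(\mathbf 0)=1$, and put $H_*=H(\hat x)$. By (11), $\hat x$ takes values in $[0,1]$. Homogeneity gives

$$x^*=\frac{\hat x}{H_*},\qquad\Delta(0)=\frac1{2H_*}.$$

Put $\rho=\hat x_1(\mathbf 0)$. The tail $(\hat x_1,\hat x_2,\dots)$ minimizes $H$ subject to the initial value ρ, so it equals $\rho\hat x$. Thus $\hat x_l=\rho^l\hat x_0$ and $\rho<1$. Applying (11) with $\chi(y)=(y-\rho)_+$ gives

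$$(1-\rho^2)H_*\ge W(\hat x_0,\rho)\ge\sigma(1-\rho)^2.\tag{12}$$

To bound $H_*$ from above, take $x_l=(1-\beta)^lf_1$ with $f_1=1-\beta+\beta f_0$. Each $\mathcal C_j$ contains the nonnegative constants, so $W(f_1,1-\beta)\le\beta^2\sigma=\mu$. Also $\|f_1\|\le1$. Therefore

$$H_*\le\frac{2\mu}{1-(1-\beta)^2}\le\frac{2\mu}\beta=2\sigma\beta.$$

With (12), this gives $1-\rho\le4\beta\le1/2$. Consequently $\rho\ge e^{-8\beta}$ and $(1-\rho^2)H_*\le16\mu$.

**Step 5: Conclusion.** Let $x\in M_v(T)$ and $l_0=\lfloor T/D\rfloor+1$. Strong convexity, Step 3 and $\nu(\mathbf 0)\ge1/5$ give

$$\frac{\Delta(x)}{\Delta(0)}\ge\mu H_*\|x-x^*\|^2\ge\frac{\mu\rho^{2l_0}}{5H_*(1-\rho^2)}\ge\frac{\rho^{2l_0}}{80}\ge\frac{e^{-16\beta T/D}}{320}\ge\frac{e^{-176T/\tau}}{320}.\qquad\square$$

## Appendix D: Proof of Theorem V.1

(a) Let $\mathcal L$ attain $\Lambda_k$. Let the rows of Φ be orthonormal eigenvectors for its $k$ smallest eigenvalues, the first being constant. Draw $w_1,\dots,w_m$ independently from the law in Lemma A.5, whose mean we call $\omega^0$. Put $S_j=\mathrm{supp}\,w_j$.

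We have $\|w_j-\omega^0\|^2\le2/k$. Apply Lemma A.2 with $B=2/k$ and $M=4m/(kq)$. It shows that

$$\mathbb E_j(w_j-\omega^0)(w_j-\omega^0)^\top\preceq\frac8{kq}I\tag{13}$$

fails with probability at most $q(e/4)^{2m/q}$. The scalar case of the same lemma shows that the load exceeds $12k$ with probability at most $q(e/4)^{6km/q}$. For $m\ge2q\ln(2q)$, these probabilities sum to less than one. Fix an outcome in which neither failure occurs.

Each $w_j-\omega^0$ lies in $\ker\Phi$. Let Π be the orthogonal projection onto $\ker\Phi$, so that $\mathcal L\succeq\Lambda_k\Pi$. For every $x\in\mathbb R^V$, (13) gives

$$\mathbb E_j\langle w_j-\omega^0,x\rangle^2\le\frac8{kq}\|\Pi x\|^2\le\frac8{kq\Lambda_k}x^\top\mathcal Lx.$$

Apply this to each coordinate of a map φ allowed in (2), and take $z=\sum_v\omega_v^0\phi(v)$. The edge weights of $\mathcal L$ sum to $q/2$, so $\delta(\phi)^2\le4/(k\Lambda_k)$. The round bound follows from Theorem IV.1.

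(b) By Ky Fan's principle, the sum of the $k$ smallest eigenvalues of $\mathcal L$ is the minimum of $\langle\mathcal L,X\rangle$ over $0\preceq X\preceq I$ with $\mathrm{tr}\,X=k$. This sum is at most $k\Lambda_k$ for every weighted Laplacian of trace $q$. By the minimax theorem, a single such $X$ satisfies

$$b_{uv}^\top Xb_{uv}\le\frac{2k\Lambda_k}q\qquad\text{for all }uv\in E.$$

Average $X$ over the automorphism group. This preserves the constraints and makes every diagonal entry $k/q$. The matrix $\Gamma=(q/k)X$ then has unit diagonal, and $1-\Gamma_{uv}\le\Lambda_k$ on edges.

Let $B_{uv}=\Gamma_{uv}^2$. The matrix $B$ is positive semidefinite by the Schur product theorem. It has nonnegative entries and unit diagonal. Its row sums are $(\Gamma^2)_{vv}\le q/k$, so $B\preceq(q/k)I$. On edges,

$$b_{uv}^\top Bb_{uv}=2(1-\Gamma_{uv}^2)\le4\Lambda_k.$$

A map φ with Gram matrix $B/(4\Lambda_k)$ is therefore allowed in (2).

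Take any probability vectors $w_j$ on $S_j$, with mean ω. Since the load is at most $k/2$, Cauchy–Schwarz gives $\omega_v^2\le\frac k{2q}\mathbb E_jw_{jv}^2$. Hence

$$\mathbb E_j\,w_j^\top Bw_j-\omega^\top B\omega\ \ge\ \mathbb E_j\|w_j\|^2-\frac qk\|\omega\|^2\ \ge\ \frac qk\|\omega\|^2\ \ge\ \frac1k.$$

The minimum of the left side over the $w_j$ is $4\Lambda_k\delta(\phi)^2$. Thus $Q^2\ge1/(4k\Lambda_k)$. □
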